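\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\cov}{cov}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\NNN}{\mathcal{N}}

\title{The bias of isotonic regression and the efficiency of cross Venn--Abers regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Cross Venn--Abers regressors average isotonic calibrators over folds.
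  Their efficiency is therefore limited by the bias of isotonic regression,
  a second-order quantity for which only bounds have been available.
  We find the exact asymptotic form of this bias.
  The formula is explicit and holds for random designs
  and for heteroscedastic, skewed, and discrete labels
  (for lattice labels, outside a countable set of test points).
  We use it to carry out the Burnaev--Wasserman programme for Venn--Abers regression.
  With about $n^{2/5}$ folds, cross Venn--Abers regressors escape the cube-root regime:
  they are asymptotically normal and converge at the rate $n^{-2/5}$,
  the optimal rate for twice differentiable regression functions.
  This remains true when a parametric base algorithm is retrained for every fold.
  We also show that the normalized width of a Venn--Abers interval
  estimates twice the ratio of the mean squared error to the noise variance,
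  and that the usual rule for merging the interval into a point
  adds a bias that disappears when its two weights are swapped.
\end{abstract}

\section{Introduction}

This paper is about the predictive efficiency of Venn--Abers regression.
\citet{PV26} define inductive Venn--Abers regressors (IVARs),
which turn the output of any base regressor into an interval
containing a perfectly calibrated estimate.
Their experiments use cross Venn--Abers regressors (CVARs),
which merge each of $K$ such intervals into a point and average the points.
They ask for a theory of efficiency in the spirit of the Burnaev--Wasserman programme
\citep[Sect.~2.5]{VGS22}:
how much does a distribution-free method lose when the data are in fact well behaved?
They also ask how the effects of calibration and of averaging can be separated.

For a single calibration set of size $k$, the classical theory of isotonic regression
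gives an error of order $k^{-1/3}$ with a symmetric limit law.
Averaging over many folds suppresses this error and leaves the bias,
about which the limit law says only that it is $o(k^{-1/3})$.
Our main result determines the bias.
Let $p$ be the density of the base prediction,
$\mu(r)$ the expected label given the base prediction $r$,
and $v(r)$ the classical asymptotic variance of isotonic regression at $r$,
which has order $k^{-2/3}$.
Then the bias is
\[
  -\frac1p\left(\frac{p\,v}{\mu'}\right)'+o(k^{-2/3}).
\]
A block of isotonic regression contains about $k^{2/3}$ labels,
so one might expect the skewness of the labels
and the discreteness of their partial sums to contribute at the same order.
They do not.

From this formula and an expansion of the regression interval
we obtain the mean squared error of a CVAR for any number of folds.
For a training set of size $n$,
a suitable choice of $K$ improves it from order $n^{-2/3}$ to order $n^{-4/5}$.
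The results are asymptotic and assume that $\mu$ is increasing and smooth.
All proofs are in Appendix~\ref{app:proofs}.

\section{Comparisons with Literature}

Venn--Abers predictors are due to \citet{VP14},
and their inductive and cross versions to \citet{VPF15}.
They were extended to bounded regression by \citet{LA24}
and to unbounded regression by \citet{PV26};
\citet{GZ26} treat unbounded labels in a different way.
The theoretical results on their efficiency that we know of
concern one calibration set and take the form of bounds.
Examples are the bound $O_{\Prob}(k^{-2/3})$ on the squared calibration error in \citet{LA25}
and an oracle inequality with a remainder of order $k^{-1/2}$ in \citet{OI26}.
\citet{RBRS26} bound the number of blocks in binary isotonic regression.
For conformal prediction, the Burnaev--Wasserman programme goes back to \citet{BV14}.

The limit law of isotonic regression was found by \citet{Brunk70},
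and \citet{HK22} bound the speed of convergence to it.
The two papers closest to ours bound the bias.
\citet{BDS19} proposed averaging isotonic regressions over disjoint subsamples
and showed that this reduces the variance.
For random designs they bound the bias by $O(k^{-7/15+\epsilon})$,
which supports a central limit theorem for $K$ up to about $n^{4/19}$;
see also \citet{SLS18}.
For fixed designs, \citet{DSBR20} show that the worst-case bias over smooth functions
has order $k^{-2/3}$ up to logarithmic factors.
Their upper bound already implies the rate $n^{-4/5}$, up to such factors,
for averages of independent fixed-design estimators.
Neither paper identifies the bias.
Theorem~\ref{thm:bias} gives its leading term,
which is needed for the limit law at the optimal rate,
for removing the bias, and for comparing merging rules.
The rate $n^{-4/5}$ can also be reached by combining isotonic regression
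with kernel smoothing \citep{Mammen91}.

Our proof is based on the gap between the cumulative sum diagram and its convex minorant,
whose first-order behaviour was studied by \citet{Wang94} and \citet{DT03}.
Identities between the Brownian constants of the kind used below
appear in \citet{Groeneboom11} and \citet{Janson13},
and the connection between the number of blocks and the risk in \citet{MW00};
we prove the identities that we need.
The argument by translation invariance in Lemma~\ref{lem:response}
is modelled on the classical proof of the renewal theorem \citep[Chap.~XI]{Feller71}.

\section{Inductive Venn--Abers Regressors}
\label{sec:IVAR}

Until Sect.~\ref{subsec:retrain} the prediction rule is fixed.
The calibration set is then an IID sequence $(R_1,Y_1),\dots,(R_k,Y_k)$
of base predictions and labels, distributed as $(R,Y)$.
The base prediction $r$ for the test object is a fixed number.
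We write $\hat f$ for the value at $r$ of the isotonic regression
fitted to the calibration set.
Any monotone interpolation may be used, with constant extrapolation.

An IVAR outputs an interval $[\hat y_*,\hat y^*]$.
Its upper end is the value at $r$ of the isotonic regression
refitted with the extra example $(r,y^*)$,
and its lower end is obtained in the same way from $(r,y_*)$.
Our results cover both versions in \citet{PV26}.
\begin{itemize}
\item
  In the bounded version, $y_*$ and $y^*$ are known bounds on the labels.
  This includes binary classification.
\item
  In the unbounded version, $y_*:=Y_{(m)}$ and $y^*:=Y_{(k-m+1)}$
  are order statistics, where $m$ is fixed.
  The calibration labels are clipped to $[Y_{(m+1)},y^*]$ when computing $\hat y^*$
  and to $[y_*,Y_{(k-m)}]$ when computing $\hat y_*$.
\end{itemize}

Let $Q_t$ be the distribution of $Y$ given $R=t$,
with mean $\mu(t)$ and variance $\sigma^2(t)$.
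The letters $c$ and $C$ stand for positive constants that may change from line to line.
Throughout the paper we assume that $r$ is an interior point of a compact interval $J$
such that:
\begin{itemize}
\item[(A1)]
  The function $\mu$ is nondecreasing.
  On $J$, the base prediction has a density $p$,
  and $p$, $\mu'$, and $\sigma^2$ are positive and continuously differentiable.
\item[(A2)]
  We have $\E\e^{c|Y|}<\infty$.
  The distributions $Q_t$, $t\in J$, have positive densities $q_t$
  with respect to a common measure.
  These are continuously differentiable in $t$,
  and $\left|\partial_t\log q_t(y)\right|\le C(1+|y|)^C$.
\end{itemize}
For example, $Q_t$ may be Gaussian, a finite Gaussian mixture, Bernoulli, or Poisson,
with parameters depending smoothly on $t$.
The case suggested by \citet{PV26} as a first step,
in which the prediction rule is the true regression function,
has $\mu(t)=t$.

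We call $r$ \emph{arithmetic} if, under $Q_r$,
the residual $Y-\mu(r)$ is concentrated on the integer multiples of some number.
For binary labels this means that $\mu(r)$ is rational.
For continuous labels there are no arithmetic points.
In general there are at most countably many in $J$,
since the $Q_t$ have a common support and $\mu$ is strictly increasing there.

\section{Bias}

Let $B$ be two-sided standard Brownian motion,
and let $v_0\approx0.664$ be the second moment of the minimizer of $B(u)+u^2/2$.
Define two functions on $J$ by
\begin{equation}\label{eq:vb}
  v:=v_0\left(\frac{\sigma^2\mu'}{kp}\right)^{2/3},
  \qquad
  b:=-\frac1p\left(\frac{p\,v}{\mu'}\right)'
  =\frac{v}{3\mu'}\left(\frac{\mu''}{\mu'}-\frac{p'}{p}-\frac{4\sigma'}{\sigma}\right).
\end{equation}
Functions written without an argument are evaluated at $r$.
It is classical that $\E(\hat f-\mu)^2\sim v$ as $k\to\infty$.

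\begin{theorem}\label{thm:bias}
  If $r$ is not arithmetic,
  \[
    \E\hat f-\mu=b+o(k^{-2/3}).
  \]
  In any case $\E\hat f-\mu=O(k^{-2/3})$, locally uniformly in $r$.
\end{theorem}

The form of $b$ has a simple explanation.
The sum of the residuals of isotonic regression to the left of $r$
is the gap at $r$ between the cumulative sum diagram and its convex minorant.
So the bias is essentially the derivative in $r$ of the expected gap, divided by $-kp$.
The expected gap is asymptotic to $kpv/\mu'$,
and the difficulty is to show that this asymptotic relation can be differentiated.
We do so by sliding the distribution of the labels instead of the point $r$.
This expresses the derivative through the response of the gap to a single label,
and we prove that this response is asymptotically quadratic on average.

\section{The Width of Regression Intervals}

Let $\ell$ be the length of the interval around $0$
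on which the greatest convex minorant of $B(u)+u^2/2$ is linear.

\begin{theorem}\label{thm:width}
  There is a random variable $W\ge0$ such that
  \begin{equation}\label{eq:ends}
    \hat y_*=\hat f+W(y_*-\mu)+e_*,
    \qquad
    \hat y^*=\hat f+W(y^*-\mu)+e^*,
  \end{equation}
  where $\E|e_*|+\E|e^*|=O(k^{-2/3-c})$.
  The variable $\sigma^2W/v$ is bounded in $L^{9/8}$
  and converges in distribution to $1/(v_0\ell)$, and
  \[
    \E W\sim\frac{2v}{\sigma^2}.
  \]
\end{theorem}

Thus $W$ is essentially the width of the interval divided by $y^*-y_*$.
The width scales like the variance of $\hat f$
and is much smaller than its standard deviation.
In particular, the probability that a single regression interval contains $\mu$ tends to zero.

\section{Merging a Regression Interval}

\citet{PV26} replace the interval by the point $\hat y:=(1-\rho)\hat y_*+\rho\hat y^*$, where
\begin{equation}\label{eq:rho}
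  \rho:=\frac{y^*-(\hat y_*+\hat y^*)/2}{y^*-y_*}
  \qquad\text{or}\qquad
  \rho:=\frac{y^*-\hat y^*}{\hat y_*-y_*+y^*-\hat y^*}.
\end{equation}
The first weight solves a minimax problem,
and the second is the approximation used in their experiments.
We refer to both as \emph{minimax merging}.
By \emph{neutral merging} we mean the same rule with $\rho$ and $1-\rho$ swapped.
(If a denominator vanishes, set $\rho:=1/2$.)

Whenever minimax merging is used,
we assume that $(y_*+y^*)/2$ converges in $L^9$ to a constant $y_\circ$.
This holds if the labels are bounded or have a Gaussian marginal distribution.
Set
\[
  \beta:=
  \begin{cases}
    b & \text{for neutral merging}\\
    b+4v(y_\circ-\mu)/\sigma^2 & \text{for minimax merging.}
  \end{cases}
\]

\begin{corollary}\label{cor:merge}
  The variance of $\hat y$ is asymptotic to $v$,
  and Theorem~\ref{thm:bias} holds with $\hat y$ and $\beta$ in place of $\hat f$ and $b$.
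\end{corollary}

Minimax merging therefore shrinks the prediction towards the middle of the range of the labels.
For one IVAR this is harmless, since the shrinkage is of smaller order than the noise.
But it is not reduced by averaging.

\section{Cross Venn--Abers Regressors}

Split a training set of size $n=Kk$ into $K$ folds of size $k$.
A CVAR uses each fold as a calibration set
and outputs the mean $\bar y$ of the $K$ merged predictions.
We let $k\to\infty$ and allow $K$ to depend on $k$.

\subsection{A fixed prediction rule}

\begin{theorem}\label{thm:cross}
  Suppose that all folds use the same fixed prediction rule.
  \begin{enumerate}
  \item[(a)]
    If $r$ is not arithmetic,
    \begin{equation}\label{eq:risk}
      \E(\bar y-\mu)^2=\frac vK+\beta^2+o\left(\frac vK+k^{-4/3}\right).
    \end{equation}
    At every $r$ the left-hand side is $O(v/K+k^{-4/3})$,
    and \eqref{eq:risk} always holds after integration in $r$
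    over a compact interval in the interior of $J$.
  \item[(b)]
    If $r$ is not arithmetic, $K\to\infty$, and $K=O(n^{2/5})$, then
    \[
      \sqrt{K/v}\,(\bar y-\mu-\beta)\Longrightarrow\NNN(0,1).
    \]
  \item[(c)]
    If the labels are unbounded both above and below and $K\ge cn^{2/5}$,
    then the average of the $K$ regression intervals contains $\mu$
    with probability tending to one.
  \end{enumerate}
\end{theorem}

Part (a) separates calibration from averaging.
Calibration replaces the squared error $(r-\mu)^2$ of the base prediction by about $v$.
Averaging divides $v$ by $K$, and this helps until $\beta^2$ takes over.
Writing $v=v_1k^{-2/3}$ and $\beta=\beta_1k^{-2/3}$,
the leading terms of \eqref{eq:risk} become
\[
  v_1K^{-1/3}n^{-2/3}+\beta_1^2K^{4/3}n^{-4/3}.
\]
If $\beta_1\ne0$, the best number of folds is
$K\sim\bigl(v_1/(4\beta_1^2)\bigr)^{3/5}n^{2/5}$.
The mean squared error then has order $n^{-4/5}$,
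which is the optimal rate for twice differentiable regression functions \citep{Stone80}.

Part (c) is an asymptotic property of validity for the averaged interval.
The selector is $\mu(R)$ itself,
which is perfectly calibrated for the original, unclipped label.

Since the bias is asymptotically a multiple of $k^{-2/3}$,
it can be removed by the generalized jackknife \citep{SGO71}.
For even $k$, let $\hat y'$ and $\hat y''$ be the predictions
computed from the two halves of a fold, and set
\[
  \tilde y:=\frac{2^{2/3}\hat y-(\hat y'+\hat y'')/2}{2^{2/3}-1}.
\]

\begin{corollary}\label{cor:CI}
  Under the conditions of Theorem~\ref{thm:cross}(b),
  Student's confidence interval computed from the $K$ values of $\tilde y$
  covers $\mu$ with asymptotically its nominal probability.
  Its length has order $n^{-1/3}K^{-1/6}$,
  which is $n^{-2/5}$ for $K\asymp n^{2/5}$.
\end{corollary}

This interval does not require estimating $p$, $\sigma$, or any derivative.

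\subsection{Retraining the base algorithm}
\label{subsec:retrain}

In the CVAR of \citet{PV26}, the rule calibrated on fold $j$ is trained on the other folds,
so the $K$ predictions are dependent.
Suppose this rule is $R_{\hat\theta_j}$,
where $(R_\theta)_{\theta\in\R^d}$ is a parametric family.
Fix a test object $x$ and a parameter $\theta_0$, and set $r:=R_{\theta_0}(x)$.
We assume the following for $\theta$ and $\theta'$ near $\theta_0$.
\begin{itemize}
\item[(B1)]
  The pairs $(R_\theta(X),Y)$ satisfy (A1) and (A2)
  with the same $J$, constants, and dominating measure.
  The functions and derivatives appearing there are jointly continuous in $(\theta,t)$,
  and $p$ and $\mu$ are Lipschitz in $\theta$, uniformly on $J$.
\item[(B2)]
  The variables $R_\theta(X)$ have uniformly bounded densities.
  Moreover, $|R_\theta-R_{\theta'}|\le M|\theta-\theta'|$
  for a finite function $M$ with $\E\e^{cM(X)}<\infty$.
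\item[(B3)]
  $\max_j|\hat\theta_j-\theta_0|=O_{\Prob}(n^{-1/2}\log n)$
  and $\max_{i,j}|\hat\theta_i-\hat\theta_j|=O_{\Prob}((nK)^{-1/2}\log n)$.
\end{itemize}
The rates in (B3) are the usual ones for estimators that leave out one fold.

\begin{theorem}\label{thm:retrain}
  Under (B1)--(B3), Theorem~\ref{thm:cross}(b) holds for the CVAR with retraining,
  where $\mu$, $v$, $\beta$, and arithmeticity refer to the rule $R_{\theta_0}$.
\end{theorem}

The standard case in the Burnaev--Wasserman programme is the Gaussian linear model:
$X\sim\NNN(0,I_d)$ and $Y=\theta_0^\top X+\xi$,
where $\xi\sim\NNN(0,\sigma^2)$ is independent of $X$
and $\tau:=|\theta_0|>0$.
Here $(\theta^\top X,Y)$ is bivariate Gaussian,
and (B1)--(B3) hold for Least Squares.
We obtain
\[
  \beta=\frac{vr}{3\tau^2}\quad\text{(neutral)},
  \qquad
  \beta=\frac{vr}{3\tau^2}\left(1-\frac{12\tau^2}{\sigma^2}\right)\quad\text{(minimax)}.
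\]

\begin{remark}
  The linear Gaussian datasets of \citet{PV26} have $\tau^2\approx10$.
  Minimax merging then multiplies the size of the asymptotic bias
  by about $12$ for $\sigma=3$ and by about $119$ for $\sigma=1$.
  This agrees with their finding that CVARs do worst for small datasets with little noise,
  although their folds are too small for the asymptotic formulas to be numerically reliable.
\end{remark}

\section{Conclusion}

We have found the leading term of the bias of isotonic regression
and deduced from it the risk and the limit law of cross Venn--Abers regressors.
The theory suggests two changes to the algorithm:
swapping the merging weights and letting the number of folds grow with the training set.
We have not tested them experimentally.

Several questions remain open.
\begin{itemize}
\item
  At arithmetic points we only bound the order of the bias.
  We do not know whether the formula for $b$ holds there.
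\item
  The gain from averaging relies on smoothness.
  It is not uniform over all increasing $\mu$ \citep{BDS19},
  and it would be useful to choose $K$ from the data.
\item
  Theorem~\ref{thm:retrain} does not cover nonparametric base algorithms,
  and (A2) excludes heavy tails.
\end{itemize}

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Notation and first-order theory}

Isotonic regression uses only the order of the base predictions,
and \eqref{eq:vb} is invariant under smooth increasing changes of their scale.
Replacing $R$ by $F(R)-F(r)$, where $F$ is its distribution function,
we assume that $r=0$, $|R|\le1$, and $p=1$ on $J$.
Set
\[
  \delta:=k^{-1/3},\qquad N:=\lceil k^{2/3}\rceil,\qquad L:=\log^2k,\qquad\epsilon:=1/100.
\]
A quantity is \emph{negligible} if it is $O(k^{-q})$ for every $q$.
An event holds \emph{with overwhelming probability} (w.o.p.)\
if its complement has negligible probability.
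For example, $\max_i|Y_i|\le L$ w.o.p.
The variables whose expectations we take have moments growing at most polynomially in $k$,
so events of negligible probability can be ignored.

All arguments apply equally to $k\pm1$ examples.
They also allow $r$, and $\theta$ in (B1), to run through a convergent sequence as $k\to\infty$;
the support of $Q_0$ and arithmeticity then refer to the limit.
This gives the local uniformity that we claim.

By (A2), $q_t(y)$ changes by at most a constant factor
when $t$ changes by $(1+|y|)^{-C}$.
Hence
\begin{equation}\label{eq:dom}
  Q_t(\mathrm{d}y)\le C(1+|y|)^C\Prob(Y\in\mathrm{d}y),\qquad t\in J.
\end{equation}
So the $Q_t$ have uniformly bounded exponential moments
and are Lipschitz in $t$ in total variation.

For a level $a\in\R$ define
\begin{gather*}
  S_a(t):=\sum_i(Y_i-a)\bigl(\one_{R_i\le t}-\one_{R_i\le0}\bigr),
  \qquad
  M^\pm(a):=-\min_{\pm t\ge0}S_a(t),\\
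  H(a):=a+M^+(a)-M^-(a).
\end{gather*}
Thus $M^+(a)$ is the maximum of the walk with steps $a-Y_i$ going right from $0$,
and $M^-(a)$ is the maximum of the walk with steps $Y_i-a$ going left.
Let $n^\pm(a)$ be the number of steps after which the maximum is first attained.
Then $n^+$ is nondecreasing, $n^-$ is nonincreasing,
and $H$ is continuous with $H'=1+n^-+n^+$ almost everywhere.

Let $f_y$ be the fitted value at $0$ after adding the example $(0,y)$.
The max-min formula \citep[Sect.~1.2]{BBBB72} says that $f_y>a$
if and only if $M^-(a)+y-a-M^+(a)>0$.
Therefore $f_y=H^{-1}(y)$.
Adding an example with zero residual does not change the fit,
so $\hat f=f_{\hat f}$.
The variable in Theorem~\ref{thm:width} is
\[
  W:=f_{\mu+1}-f_\mu.
\]

\begin{lemma}\label{lem:local}
  There is a constant $C_1$ such that, for $1\le\lambda\le k^\epsilon$ and every $q$,
  the following hold with probability at least $1-C_q\lambda^{-q}$:
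  \begin{gather*}
    S_a(t)\ge ckt^2\quad\text{for $|a-\mu|\le\lambda\delta$ and $C_1\lambda\delta\le|t|\le1$},\\
    \pm H(\mu\pm\lambda\delta)\ge c\lambda^2k^{1/3}.
  \end{gather*}
\end{lemma}

\begin{proof}
  Let $T\ge\delta$.
  By symmetrization and the inequalities of L\'evy and Rosenthal,
  the supremum of $|S_a(t)-\E S_a(t)|$ over $|t|\le T$ and $|a-\mu|\le1$
  has $L^q$ norm at most $C_q\sqrt{kT}$.
  By (A1), $\E S_a(t)\ge2ckt^2$ in the stated range.
  Markov's inequality on dyadic ranges of $|t|$ gives the first claim.
  For $a=\mu+\lambda\delta$ we have $\E S_a(t)\ge0$ for $t\le0$,
  while $\E S_a(t)\le-c\lambda^2k^{1/3}$ when $t$ is a small multiple of $\lambda\delta$.
  The fluctuations on $|t|\le C_1\lambda\delta$ have order $\lambda^{1/2}k^{1/3}$.
  This gives the second claim for the sign $+$, and the other sign is symmetric.
\end{proof}

Set $\delta':=C_1k^\epsilon\delta$ and $\AAA:=[\mu-k^\epsilon\delta,\mu+k^\epsilon\delta]$.
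We call $[-\delta',\delta']$ the \emph{window}.
By the lemma, w.o.p.\ $f_y\in\AAA$ for all $|y|\le k^{3/10}$,
and the minima defining $M^\pm(a)$, $a\in\AAA$, are attained in the window.
This remains true after adding or changing a bounded number of labels of size $O(L)$.

The \emph{gap} at $0$ is the sum of the residuals of isotonic regression
over the examples with $R_i\le0$.
It is the distance from the cumulative sum diagram to its greatest convex minorant.
Describing the minorant by supporting lines and by chords, we can write the gap as
\begin{equation}\label{eq:gap}
  \min_a\max\bigl(M^-(a),M^+(a)\bigr)
  =\max_{i,j\ge1}\frac{ij}{i+j}\bigl(\bar Y^-_i-\bar Y^+_j\bigr)_+.
\end{equation}
Here $\bar Y^-_i$ is the mean of the $i$ nearest labels on the left of $0$,
and $\bar Y^+_j$ is the mean of the $j$ nearest on the right
(tied base predictions are not separated).
Let $D$ be the gap computed from the examples in the window only.
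It equals the full gap w.o.p.

If $D>0$, choose a maximizing pair $(i,j)$ in \eqref{eq:gap} by a fixed rule,
and call these $i+j$ examples the \emph{block}.
Then $D=\sum_lc_lY_l$,
where $c_l=j/(i+j)$ on the left part of the block,
$c_l=-i/(i+j)$ on its right part, and $c_l=0$ elsewhere.
If $D=0$, set all $c_l:=0$.
The $c_l$ sum to zero and form a subgradient of $D$,
which is a convex function of the labels.
When $D>0$, a pair is maximizing if and only if
both of its ends minimize $S_a$ over the window for the same $a$.
This $a$ is the mean label of the block.

Let $Z(u):=\sigma B(u)+\mu'u^2/2$.
Let $[-\alpha_-,\alpha_+]$ be the interval around $0$
on which the greatest convex minorant of $Z$ is linear,
$\zeta$ the slope there, and $-D_\infty$ the value of the minorant at $0$.

\begin{lemma}\label{lem:limit}
  We have
  \[
    \Bigl(\frac{f_\mu-\mu}{\delta},\ NW,\ \delta D,\ \delta\sum_lc_lR_l\Bigr)
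    \Longrightarrow
    \Bigl(\zeta,\ \frac1{\alpha_-+\alpha_+},\ D_\infty,\ -\frac{\alpha_-\alpha_+}2\Bigr).
  \]
  The first, third, and fourth components are bounded in every $L^q$.
\end{lemma}

\begin{proof}
  By the functional central limit theorem,
  $\delta S_{\mu+s\delta}(u\delta)$ converges in distribution to $Z(u)-su$,
  locally uniformly in $(s,u)$.
  The number of examples between $0$ and $u\delta$ is $(|u|+o_{\Prob}(1))N$.
  The height at $0$ of the chord of $Z$ over $[-u_1,u_2]$
  is a continuous Gaussian process in $(u_1,u_2)\in(0,\infty)^2$,
  and its minimum is negative and attained.
  A continuous Gaussian process on a $\sigma$-compact metric space
  whose increments have nonzero variances
  has almost surely at most one minimizer \citep[Lemma~2.6]{KP90}.
  So $Z(u)-\zeta u$ is minimized exactly at $-\alpha_-<0<\alpha_+$.
  The convergence now follows from Lemma~\ref{lem:local},
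  the continuous mapping theorem, and $W=\int_\mu^{\mu+1}\mathrm{d}y/H'(f_y)$.
  The moment bounds follow from Lemma~\ref{lem:local},
  the maximal inequality in its proof, and $D\le\max(M^-(\mu),M^+(\mu))$.
\end{proof}

\begin{lemma}\label{lem:constants}
  Set $g(t):=v_0\sigma(t)^{4/3}\mu'(t)^{-1/3}$.
  Then
  \[
    \E\zeta=0,\qquad
    \E\zeta^2=v_0(\sigma^2\mu')^{2/3},\qquad
    \E D_\infty=g,\qquad
    \E\frac{\alpha_-\alpha_+}2=\frac{g}{3\mu'}.
  \]
\end{lemma}

\begin{proof}
  By Brownian scaling, it suffices to prove the first three identities for $\sigma=\mu'=1$.
  Let $T_a$ be the minimizer and $\Phi(a)$ the minimum of $B(u)+(u-a)^2/2$.
  Then $\Prob(\zeta\le a)=\Prob(T_a\ge0)=\Prob(T_0\ge-a)$.
  So $\zeta$ has the symmetric law of $T_0$, which gives the first two identities.
  By scaling, $\E\min_u(B(u)+su^2/2)=s^{-1/3}\E\Phi(0)$.
  Differentiating at $s=1$ gives $\E\Phi(0)=-3v_0/2$.

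  Write the minorant of $Z$ as $u^2/2+\varphi(u)$.
  Along the graph $\{(u,a)\}$ of its subdifferential, set $e:=a-u$.
  There $\Phi(a)=\varphi(u)+e^2/2$ and $\mathrm{d}\varphi=e\dd u$, so that
  \[
    \Phi\dd a=(\varphi-e^2/2)\dd u+\mathrm{d}(\varphi e+e^3/6).
  \]
  It follows that $\int_0^1\Phi\dd a-\int_0^1(\varphi-e^2/2)\dd u=\Xi(1)-\Xi(0)$,
  where $\Xi(u):=\varphi e+e^3/6-\int_u^{u+e}\Phi\dd a$.
  The process $\Xi$ is integrable.
  It is stationary, since it does not change when a constant is added to $B$.
  Taking expectations gives $\E\Phi(0)=-\E D_\infty-v_0/2$, and so $\E D_\infty=v_0$.

  For general $\sigma$ and $\mu'$,
  $D_\infty$ is a maximum of affine functions of $\mu'$,
  with derivative $-\alpha_-\alpha_+/2$.
  Differentiating $\E D_\infty=g$ in $\mu'$ gives the last identity.
\end{proof}

Since $\sum c_l=0$ and all $c_lR_l\le0$, the last two lemmas imply
\begin{equation}\label{eq:first}
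  \delta\E\sum_lc_l\,\mu'(R_l)\to-\frac{\mu''g}{3\mu'},
  \qquad
  \delta\E\sum_lc_l\bigl(Y_l-\mu(R_l)\bigr)\to\frac{4g}3.
\end{equation}

\subsection{Estimates for random walks}

\begin{lemma}\label{lem:ballot}
  Let $\xi_1,\dots,\xi_N$ be independent,
  with variances at least $c$, $\E\e^{c|\xi_i|}\le C$,
  and $|\E\xi_i|\le\lambda\delta$, where $1\le\lambda\le Ck^\epsilon$.
  Then, for $z\ge1$,
  \[
    \Prob\Bigl(\max_{j\le N}(\xi_1+\dots+\xi_j)\le z\Bigr)\le Cz\lambda\delta.
  \]
\end{lemma}

\begin{proof}
  Let $s$ be a large multiple of $\lambda\delta$ and $s_0$ a small constant.
  We may assume that $k$ is large and $z\le1/s$.
  Then $\E\e^{s\xi_i}\ge1+cs^2$ and $\E\e^{s_0\xi_i}\ge1+cs_0^2$.
  For $V(u):=(1-\e^{-su})/s+1-\e^{-s_0u}$ this gives
  \[
    \E V(u-\xi_i)-V(u)\le-cs\e^{-su}-cs_0^2\e^{-s_0u}.
  \]
  The negative part of $V(u-\xi_i)$ has expectation at most $C\e^{-2s_0u}$.
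  Hence there is a constant $u_0$ such that
  $\E V_+(u-\xi_i)\le V_+(u)-cs$ for $u\in[u_0,u_0+1/s]$.
  Start the walk with steps $-\xi_i$ at $u_0+z$,
  and let $T$ be the minimum of $N$ and its exit time from this interval.
  Optional stopping gives
  \[
    Cz\ge(c/s)\Prob(\text{exit upwards})+cs\E T.
  \]
  On the event in the lemma, either the walk exits upwards or $T=N$.
  So its probability is at most $Cz(s+1/(sN))\le Cz\lambda\delta$.
\end{proof}

We apply this lemma conditionally on the base predictions.
W.o.p., the $2N$ nearest examples on either side of any point of the window
lie within $C\delta$ of that point, and we restrict attention to this event.
Define
\[
  \Gamma(t):=\min_{a\in\AAA}\bigl(S_a(t)-\min S_a\bigr).
\]
Suppose $\Gamma(t)\le z$.
Then the walk going right from $t$ with steps $\min\AAA-Y_i$
and the walk going left with steps $Y_i-\max\AAA$ both stay at or below $z$.
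These walks are conditionally independent, so
\begin{equation}\label{eq:Gamma}
  \Prob\bigl(\Gamma(t)\le z\mid R_1,\dots,R_k\bigr)\le Cz^2k^{-2/3+2\epsilon},
  \qquad|t|\le\delta',\quad z\ge1.
\end{equation}

\begin{lemma}\label{lem:linear}
  If $-k^{3/10}\le y'\le y-1$ and $y\le k^{3/10}$, then
  \begin{equation}\label{eq:moment}
    \|f_y-f_{y'}\|_{9/8}\le C(y-y')/N.
  \end{equation}
  Moreover,
  \begin{equation}\label{eq:linear}
    \E\sup_{|y|\le L}\bigl|f_y-f_\mu-(y-\mu)W\bigr|=O(k^{-2/3-c}).
  \end{equation}
\end{lemma}

\begin{proof}
  Condition on the base predictions,
  and let $a=\mu+\lambda\delta\in\AAA$ with $\lambda\ge0$.
  Let $I$ be an interval of length $|I|\ge1$.
  Applying Lemma~\ref{lem:ballot} from the first entrance of the left walk into $I$ gives
  \begin{equation}\label{eq:anti}
    \Prob\bigl(M^-(a)\in I,\ n^-(a)\le N\bigr)\le C|I|(1+\lambda)\delta.
  \end{equation}
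  Next let $1\le j\le N$.
  At step $j$ the right walk is below its running maximum
  by an amount whose expectation is at most $C(1+\lambda)\sqrt j$.
  Applying Lemma~\ref{lem:ballot} from that step gives
  $\Prob(n^+(a)\le j)\le C(1+\lambda)^2\sqrt{j/N}$.
  For large $\lambda$, the first $2N$ steps of this walk have means at least $\lambda\delta/2$,
  so the inequalities of Doob and Rosenthal give $\Prob(n^+(a)\le N)\le C_q\lambda^{-q}$.
  The geometric mean of the two bounds is at most $C(j/N)^{1/4}(1+\lambda)^{-3}$.

  The two walks are independent.
  We multiply the last bound by \eqref{eq:anti},
  exchange the roles of the walks for $\lambda<0$, and integrate over $a$:
  \[
    \int_\AAA\Prob\bigl(H(a)\in[y',y],\ n^-(a)+n^+(a)\le j\bigr)\dd a
    \le C\frac{y-y'}N\Bigl(\frac jN\Bigr)^{1/4}.
  \]
  Substitute $z=H(a)$ and sum over the dyadic ranges of $H'\le N$ to obtain
  \[
    \E\int_{y'}^y\bigl(N/H'(f_z)\bigr)^{9/8}\dd z\le C(y-y');
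  \]
  where $H'>N$, the integrand is at most $1$.
  Since $f_y-f_{y'}=\int_{y'}^y\mathrm{d}z/H'(f_z)$,
  Jensen's inequality gives \eqref{eq:moment}.

  To prove \eqref{eq:linear}, divide $\AAA$ into cells of length about $k^{-1/2}$.
  Call a cell \emph{steep} if $n^+$ increases over it by more than $k^{-1/20}N$.
  The steep cells are determined by the examples on the right of $0$,
  and w.o.p.\ there are at most $Ck^{1/20+\epsilon}$ of them.
  Suppose $f_\mu$ is within $k^{-1/2}$ of a cell with endpoint $a$.
  Then w.o.p.\ $|H(a)-\mu|\le Ck^{1/6+\epsilon}$,
  which confines $M^-(a)$ to an interval of length $Ck^{1/6+\epsilon}$
  determined by the examples on the right.
  The argument for \eqref{eq:anti}, applied to maxima anywhere in the window,
  bounds the probability of this by $Ck^{-1/6+2\epsilon}$.
  So $f_\mu$ is that close to a steep cell with probability $O(k^{-c})$.
  The same holds for the cells that are steep for $n^-$.

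  By \eqref{eq:moment}, we also have $f_L-f_{-L}\le k^{-1/2}$ and $NW\le k^{1/40}$
  with probability $1-O(k^{-c})$.
  Thus, outside an event of probability $O(k^{-c})$,
  $H'$ varies by $O(k^{-1/20}N)$ on $[f_{-L},f_L]$
  and is at least $k^{-1/40}N$ somewhere in this interval.
  The supremum in \eqref{eq:linear} is then $O(Lk^{-1/40}W)$.
  On the exceptional event, use H\"older's inequality and \eqref{eq:moment}.
\end{proof}

Since $\hat f=f_{\hat f}$ and $\hat f\in\AAA$ w.o.p., the lemma implies
\begin{equation}\label{eq:plain}
  \E|\hat f-f_\mu|=O(k^{-2/3-c}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:bias}}

For a set $\SSS$ of examples,
let $c(\SSS;t,y)$ be the coefficient $c_l$ of the example $(t,y)$
in the gap $D$ of $\SSS\cup\{(t,y)\}$.
It lies in $[-1,1]$ and, being a subgradient, is nondecreasing in $y$.
Let $\SSS_j$ denote a set of $j$ IID examples, and set
\[
  \bar c_t(y):=\E c(\SSS_k;t,y),
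  \qquad
  A_k(y):=(k+1)\delta\int_{-\delta'}^{\delta'}\bigl(\bar c_t(y)-\bar c_t(\mu)\bigr)\dd t.
\]
For a sample of size $k+1$ and any function $\psi$, symmetry gives
\begin{equation}\label{eq:symmetry}
  \E\sum_lc_l\,\psi(R_l,Y_l)
  =(k+1)\int_{-\delta'}^{\delta'}\!\int\bar c_t(y)\psi(t,y)\,Q_t(\mathrm{d}y)\dd t.
\end{equation}
The following lemma is the main step.

\begin{lemma}\label{lem:response}
  For each $c'>0$ we have $|A_k(y)|\le C\e^{c'|y|}$ for all $y$ and all large $k$.
  If $r$ is not arithmetic, then, for every $y$,
  \[
    A_k(y)\to\frac{4g}{3\sigma^2}(y-\mu).
  \]
\end{lemma}

\begin{proof}
  Write $A_k[y_1,y_2]:=A_k(y_2)-A_k(y_1)$.
  Fix $\gamma>0$ and a point $y_0$ in the support of $Q_0$, and set $s:=y_0-\mu$.
  We first show that the increments of $A_k$ are almost invariant under the shift by $s$:
  uniformly in $-L\le y_1\le y_2\le L$,
  \begin{equation}\label{eq:shift}
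  \begin{aligned}
    A_k[y_1+s+\gamma,\,y_2+s-\gamma]&\le(1+o(1))\,A_k[y_1,y_2]+o(1),\\
    A_k[y_1,y_2]&\le(1+o(1))\,A_k[y_1+s-\gamma,\,y_2+s+\gamma]+o(1).
  \end{aligned}
  \end{equation}

  \emph{Planting an example.}
  Set $\Delta(\SSS):=c(\SSS;t,y_2)-c(\SSS;t,y_1)\in[0,2]$.
  Let $E$ be a set of possible examples whose probability $P(E)$ is at least $ck^{-1+\epsilon}$,
  and let $z_E$ be an independent example conditioned to lie in $E$.
  By symmetry,
  \[
    \E\Delta(\SSS_{k-1}\cup\{z_E\})
    =\E\Bigl(\Delta(\SSS_k)\frac{|\SSS_k\cap E|}{kP(E)}\Bigr).
  \]
  The ratio is $1+o(1)$ w.o.p., and $\Delta\ge0$.
  So the left-hand side is $(1+o(1))\E\Delta(\SSS_k)$ up to a negligible term.
  We use this twice.
  If $E$ consists of all examples outside the window,
  the left-hand side is $\E\Delta(\SSS_{k-1})$.
  The second choice is
  \[
    E:=(t,t+\eta]\times(y_0-\gamma/2,\,y_0+\gamma/2),
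    \qquad\eta:=k^{-1+\epsilon},
  \]
  and we write $z_E=(t',y')$ for it.

  \emph{Absorbing the planted example.}
  Let $\SSS:=\SSS_{k-1}$, and compute $\Gamma$ from $\SSS$.
  Ignore those $t$ for which $[t,t+\eta]$ contains $0$ or $\delta'$;
  they contribute $O(k^{2/3}\eta)=o(1)$ to $A_k$.
  We claim that w.o.p., for all $|y|\le L$,
  \begin{equation}\label{eq:absorb}
    c(\SSS;t,y+s-\gamma)-\chi
    \le c(\SSS\cup\{(t',y')\};t,y)
    \le c(\SSS;t,y+s+\gamma)+\chi,
  \end{equation}
  where
  \[
    \chi:=C\,\one_{\Gamma(t)\le k^{2\epsilon}}+C\min\bigl(1,k^{4\epsilon}/\Gamma(0)^2\bigr).
  \]
  We may assume that $\Gamma(t)$ and $\Gamma(0)$ exceed $k^{2\epsilon}$.
  The set $\SSS\cup\{(t,y),(t',y')\}$ then has gap at least $\Gamma(0)-CL>0$.
  Let $a\in\AAA$ be the mean label of its block,
  and compare this set with $\SSS\cup\{(t,y+y'-a)\}$.
  Their functions $S_a$ coincide outside $[t,t']$.
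  Neither is minimized inside $[t,t']$,
  because $\Gamma(t)>k^{2\epsilon}$
  while w.o.p.\ at most $2k^\epsilon$ examples lie there.
  So the same two ends give a maximizing pair for the second set.

  The corresponding coefficient of the example at $t$
  is a subgradient at the label $y+y'-a$,
  and this label lies in $(y+s-\gamma,y+s+\gamma)$.
  Since at most one of $i$ and $j$ has decreased, and only by $1$,
  this coefficient differs from the middle term of \eqref{eq:absorb} by at most $C/(i+j)$.
  Finally, w.o.p.\ the first $i$ steps of the left walk
  have a sum of at most $k^{2\epsilon}\sqrt i$,
  for all $a\in\AAA$ and all $i$ within the window.
  Hence $i\ge ck^{-4\epsilon}\Gamma(0)^2$, and \eqref{eq:absorb} follows.

  By \eqref{eq:Gamma}, $\E\chi\le Ck^{-2/3+6\epsilon}\log k$.
  So $\chi$ contributes $O(k^{-1/3+7\epsilon}\log k)=o(1)$ to $A_k$.
  Applying \eqref{eq:absorb} to $y_1$ and $y_2$
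  and using the two planting identities proves \eqref{eq:shift}.

  \emph{Boundedness.}
  By \eqref{eq:first} and \eqref{eq:symmetry},
  \begin{equation}\label{eq:cov}
    (k+1)\delta\int_{-\delta'}^{\delta'}\cov_{Q_t}\bigl(Y,\bar c_t(Y)\bigr)\dd t\to\frac{4g}3.
  \end{equation}
  As $\bar c_t$ is nondecreasing, for $y_1<y_2$ the covariance is at least
  \[
    Q_t(Y\le y_1)\,Q_t(Y\ge y_2)\,(y_2-y_1)\bigl(\bar c_t(y_2)-\bar c_t(y_1)\bigr).
  \]
  Choose $y_-<\mu<y_+$ in the support of $Q_0$,
  and set $\gamma:=\min(\mu-y_-,y_+-\mu)/4$.
  It follows that $A_k[y_-+\gamma,y_+-\gamma]=O(1)$.
  With $s:=y_+-\mu$, the first inequality in \eqref{eq:shift} now gives
  \[
    A_k[y_-+\gamma,\,y+s-\gamma]\le C+(1+o(1))\,A_k[y_-+\gamma,\,y],
    \qquad\mu\le y\le L.
  \]
  Iterating, we get $A_k(y)\le C\e^{c'|y|}$ on $[\mu,L]$.
  The interval $[-L,\mu]$ is handled in the same way with $s:=y_--\mu$.
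  For $|y|>L$ the trivial bound $|A_k|\le k$ suffices.

  \emph{The limit.}
  By Helly's theorem, every subsequence of $(A_k)$ has a further subsequence
  converging to a nondecreasing function $A$ at its continuity points.
  Letting $\gamma\to0$ in \eqref{eq:shift},
  we see that the measure $\mathrm{d}A$ is invariant under the shift by $y_0-\mu$
  for every $y_0$ in the support of $Q_0$.
  The shifts preserving $\mathrm{d}A$ form a closed subgroup of $\R$,
  which must be all of $\R$ if $r$ is not arithmetic.
  So $A$ is linear, the convergence holds everywhere,
  and $A(y)=\kappa(y-\mu)$ for some $\kappa$.

  The difference $\bar c_t(y)-\bar c_t(\mu)$ has the same sign for all $t$.
  Therefore \eqref{eq:dom} and the bound on $A_k$
  allow us to replace $Q_t$ by $Q_0$ in \eqref{eq:cov}
  and to pass to the limit by dominated convergence.
  This gives $\kappa\sigma^2=4g/3$.
\end{proof}

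We can now prove the theorem.
Let $b_k(t)$ be the expected fitted value at $t$, minus $\mu(t)$,
after an independent example $(t,Y)$ with $Y\sim Q_t$ is added to $\SSS_k$.
Since $Y-\mu$ has mean zero under $Q_0$,
\eqref{eq:linear} and \eqref{eq:plain} give
\[
  \E\hat f-\mu=b_k(0)+O(k^{-2/3-c}).
\]
Let $G(t)$ be the expected gap at $t$ for $k+1$ examples, and set $h:=k^{-5}$.
We compute $(G(h)-G(0))/h$ in two ways.

First, the gap is a sum of residuals, so that
\begin{equation}\label{eq:way1}
  \frac{G(h)-G(0)}h=-\frac{k+1}h\int_0^hb_k(t)\dd t=-(k+1)b_k(0)+o(1).
\end{equation}
The second equality holds because $Q_t$ is Lipschitz in total variation
and $[0,h]$ contains a calibration example with probability at most $kh$.

Second, up to a negligible error, $G(h)$ depends only on the examples within $\delta'$ of $h$.
As $p=1$ on $J$, it equals $\E D$ for the model
in which $Q_t$ is replaced by $Q_{t+h}$ throughout the window.
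Make this replacement one example at a time.
At each step the law of the other examples is within $Ckh$ of the original one in total variation.
Integrating by parts in the label, we get
\[
  \frac{G(h)-G(0)}h
  =(k+1)\int_{-\delta'}^{\delta'}\!\int\bar c_t(y)\,\omega_t(y)\dd y\dd t+o(1),
\]
where $\omega_t(y):=\bigl(Q_{t+h}(Y>y)-Q_t(Y>y)\bigr)/h$.

By (A2) and \eqref{eq:dom}, $|\omega_t(y)|\le C\e^{-c|y|}$,
and $\omega_t(y)$ converges to $\omega(y):=\partial_tQ_t(Y>y)|_{t=0}$ uniformly over the window.
Moreover,
\[
  \int\omega_t(y)\dd y=\mu'(t)+O(h),
  \qquad
  \int(y-\mu)\,\omega(y)\dd y=\frac{(\sigma^2)'}2.
\]
Subtract \eqref{eq:symmetry} with $\psi(t,y):=\mu'(t)$,
and write $\bar c_t(y)$ as $\bar c_t(\mu)$ plus the difference.
The terms with $\bar c_t(\mu)$ cancel up to $O(kh)$.
By dominated convergence, as at the end of the last proof,
\[
  \delta\,\frac{G(h)-G(0)}h
  =\delta\E\sum_lc_l\,\mu'(R_l)+\int A_k\,\omega\dd y-\mu'\int A_k\dd Q_0+o(1).
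\]
By \eqref{eq:first} and Lemma~\ref{lem:response}, the right-hand side is always bounded.
If $r$ is not arithmetic, it converges to
\[
  -\frac{\mu''g}{3\mu'}+\frac{2g(\sigma^2)'}{3\sigma^2}=g'(0).
\]
Comparison with \eqref{eq:way1} gives $b_k(0)=O(k^{-2/3})$ in all cases,
and $b_k(0)=-k^{-2/3}(g'(0)+o(1))$ if $r$ is not arithmetic.
Since $k^{-2/3}g=v/\mu'$, this proves the theorem.
\qed

\subsection{Proofs of Theorem~\ref{thm:width} and Corollary~\ref{cor:merge}}

For the bounded IVAR, \eqref{eq:ends} follows from \eqref{eq:linear} and \eqref{eq:plain}.
The unbounded IVAR clips at most $2m$ labels,
and which labels are clipped does not depend on the base predictions.
By \eqref{eq:dom}, the conditional probability that $R$ is in the window,
given a label of size at most $L$, is at most $CL^C\delta'$.
So a label in the window is clipped with probability $O(k^{-1/4})$.
If none is, then w.o.p.\ $\hat y_*=f_{y_*}$ and $\hat y^*=f_{y^*}$.
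In any case, clipping changes $H$ by $O(L)$,
so both ends lie in $[f_{-CL},f_{CL}]$.
H\"older's inequality and \eqref{eq:moment} now give \eqref{eq:ends}.

The moment bound and the limit law of $W$
follow from \eqref{eq:moment}, Lemma~\ref{lem:limit}, and scaling.
They imply that $\sigma^2\E W/v\to w:=\E(1/\ell)/v_0$.
It remains to show that the universal constant $w$ equals $2$,
and we deduce this from the validity of Venn--Abers regressors.

Let $R$ be uniform on $[0,1]$ and $Q_t:=\NNN(t,(1+t)^2)$, so that $b=-v'$.
Add a random example $(R,Y)$ to the calibration set, and let $S$ be its fitted value.
The residuals sum to zero on each level set of the fit.
So, by symmetry, $\E\bigl((Y-S)\psi(S)\bigr)=0$ for every bounded $\psi$,
as in the proof of Theorem~1 in \citet{PV26}.
Take a smooth $\psi$ with compact support in $(0,1)$ and $\int v\psi'\ne0$.
The fitted value is nondecreasing in the added base prediction,
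so by Lemma~\ref{lem:local} the values of $R$ close to $0$ or $1$ contribute negligibly.
Using \eqref{eq:linear} in the first line,
and Lemma~\ref{lem:limit} and the expansion of $b_k$ in the second, we obtain
\begin{align*}
  \E\bigl((Y-R)\psi(S)\bigr)&=w\int v\psi'+o(k^{-2/3}),\\
  \E\bigl((S-R)\psi(S)\bigr)&=\int(b\psi+v\psi')+o(k^{-2/3})=2\int v\psi'+o(k^{-2/3}).
\end{align*}
The left-hand sides are equal, so $w=2$.

We turn to Corollary~\ref{cor:merge}.
W.o.p., $y^*-y_*\ge c$
and both weights in \eqref{eq:rho} equal $(y^*-\mu)/(y^*-y_*)+O(k^\epsilon\delta)$.
Substitute this into \eqref{eq:ends}.
Up to a term of order $k^{-2/3-c}$ in $L^1$,
neutral merging gives $\hat f$,
and minimax merging gives $\hat f+W(y_*+y^*-2\mu)$.
By H\"older's inequality, $\E\bigl(W|y_*+y^*-2y_\circ|\bigr)=o(k^{-2/3})$,
which proves the claim about the bias.
By Lemmas~\ref{lem:local} and~\ref{lem:limit},
$(\hat y-\mu)/\delta$ is bounded in every $L^q$ and converges in distribution to $\zeta$.
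This gives the variance.
\qed

\subsection{Proofs of Theorem~\ref{thm:cross} and Corollary~\ref{cor:CI}}

The $K$ predictions are IID, so (a) follows from Corollary~\ref{cor:merge}.
The integrated version follows by dominated convergence,
since the arithmetic points are countable.

The condition $K=O(n^{2/5})$ is equivalent to $k^{-2/3}=O(\sqrt{v/K})$.
So (b) follows from Corollary~\ref{cor:merge} and Lyapunov's theorem.

In (c), the average of the $K$ values of $\hat f$ is $\mu+O_{\Prob}(k^{-2/3})$,
and the averages of $e_*$ and $e^*$ are of smaller order.
The variable $k^{2/3}W(y^*-\mu)$ tends to infinity in probability,
and its negative part has negligible expectation.
So its average over the folds also tends to infinity in probability.
By \eqref{eq:ends}, the averaged upper end exceeds $\mu$ with probability tending to one.
The lower end is symmetric.

For Corollary~\ref{cor:CI}, note that $\E\tilde y=\mu+o(k^{-2/3})$.
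The standard deviations of $2^{2/3}\hat y$ and $(\hat y'+\hat y'')/2$
are asymptotic to $2^{2/3}\sqrt v$ and $2^{-1/6}\sqrt v$.
Hence the standard deviation of $\tilde y$ has exact order $\delta$.
Since $(\tilde y-\mu)/\delta$ is bounded in $L^4$,
Lyapunov's theorem applies and the sample variance is consistent.
\qed

\subsection{Proof of Theorem~\ref{thm:retrain}}

We return to the original scale of the base predictions.
Note that $k\ge cn^{3/5}$, and let $\Lambda$ stand for a large enough power of $\log n$.
Let $\hat y(\theta)$ be the prediction computed from one fold with the rule $R_\theta$, and set
\[
  \Omega(\theta,h):=\sup_{|\theta'-\theta|\le h}|\hat y(\theta')-\hat y(\theta)|,
  \qquad h_0:=n^{-1/2}\log^2n.
\]
We first show that, uniformly in $|\theta-\theta_0|\le h_0$ and $h\le2h_0$,
\begin{equation}\label{eq:osc}
  \E\Omega(\theta,h)\le
  \begin{cases}
    \Lambda(1+\sqrt{kh})\,k^{-2/3} & \text{always}\\
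    Ck^{-2/3-c} & \text{if $kh\le k^{-1/12}$.}
  \end{cases}
\end{equation}

Let $S^\theta_a$ be the function $S_a$ for the rule $R_\theta$,
with origin at $r_\theta:=R_\theta(x)$.
W.o.p.\ all $M(X_i)\le L$.
Then an example contributes to $S_a^{\theta'}(t)-S_a^\theta(t)$
only if $R_\theta(X_i)$ is within $2Lh$ of $t$ or of $r_\theta$,
which has probability $O(Lh)$.
Apply Bernstein's inequality on a grid of mesh $n^{-2}$ in $(\theta',t,a)$.
Between the grid points, use the fact that w.o.p.\
intervals of length $O(Ln^{-2})$ contain at most $L$ base predictions.
Bounding the means by (B1) and (B2), we find that w.o.p.,
for all $|\theta'-\theta|\le h$, $a\in\AAA$, and $t$,
\[
  |S_a^{\theta'}(t)-S_a^\theta(t)|
  \le\Lambda(1+\sqrt{kh})+\Lambda kh\min\bigl(|t-r_\theta|+k^\epsilon\delta,\,1\bigr).
\]
Outside the window this is of smaller order than the lower bound in Lemma~\ref{lem:local}.
Inside it, the first term dominates.
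So, with $z:=C\Lambda(1+\sqrt{kh})$ and $f$ computed for $R_\theta$, w.o.p.
\begin{equation}\label{eq:sandwich}
  \Omega(\theta,h)\le f_z-f_{-z}\le2k^\epsilon\delta.
\end{equation}
The first bound in \eqref{eq:osc} now follows from \eqref{eq:moment}.

Suppose $kh\le k^{-1/12}$.
Order the values $R_\theta(X_i)$ together with $r_\theta$,
and call a spacing between neighbours \emph{short} if it is at most $2Lh$.
A spacing that is not short separates the same examples for all $\theta'$ within $h$ of $\theta$.
At the levels $a=\hat y_*$ and $a=\hat y^*$ we have $|M^+(a)-M^-(a)|\le CL$.
Therefore $M^\pm(a)$ at these levels, and with them $\hat y(\theta')$,
can depend on $\theta'$ only in two cases:
either $r_\theta$ is an end of a short spacing,
or $\Gamma(t)\le Cz$ at some short spacing $t$ in the window.
The expected number of short spacings in the window is $O(k^2\delta'Lh)$.
By \eqref{eq:Gamma}, the two cases together have probability
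$O(Lz^2k^{-1/12+3\epsilon})=O(k^{-c})$.
H\"older's inequality, \eqref{eq:sandwich}, and \eqref{eq:moment}
give the second bound in \eqref{eq:osc}.

Let the index $j$ refer to the $j$th fold.
By Theorem~\ref{thm:cross}(b), it remains to prove that
\begin{equation}\label{eq:goal}
  \sum_{j=1}^K\bigl(\hat y_j(\hat\theta_j)-\hat y_j(\theta_0)\bigr)=o_{\Prob}(\delta\sqrt K).
\end{equation}
By \eqref{eq:osc}, $\E\Omega(\theta_0,h_0)\le\Lambda k^{-5/12}$.
This proves \eqref{eq:goal} when $K\le k^{1/30}$.

For larger $K$, set $h_1:=h_0/\sqrt K$
and take an $h_1$-net of polynomial size in the ball of radius $h_0$ around $\theta_0$.
By (B3), with probability tending to one,
some point of the net is within $2h_1$ of all the $\hat\theta_j$.
The absolute value of the sum in \eqref{eq:goal} is then at most
\begin{equation}\label{eq:two}
  \max_\theta\sum_j\Omega_j(\theta,2h_1)
  +\max_\theta\Bigl|\sum_j\bigl(\hat y_j(\theta)-\hat y_j(\theta_0)\bigr)\Bigr|,
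\end{equation}
where $\theta$ ranges over the net.
For each $\theta$, both sums have IID terms.

These terms have means $o(\delta/\sqrt K)$, uniformly in $\theta$.
For the first sum, note that $kh_1=\sqrt k\log^2n/K$,
and use the first bound in \eqref{eq:osc} if $K\le k^{3/5}$ and the second bound otherwise.
For the second sum, Corollary~\ref{cor:merge} and (B1)
give the mean $O(h_0)+o(k^{-2/3})$.
By \eqref{eq:sandwich}, all the terms are w.o.p.\ at most $2k^\epsilon\delta$ in absolute value,
and so their second moments are at most $\Lambda k^{\epsilon-1/12}\delta^2$.
By Bernstein's inequality and the union bound,
w.o.p.\ all the sums in \eqref{eq:two} differ from their means by at most
\[
  \Lambda\delta\bigl(\sqrt{Kk^{\epsilon-1/12}}+k^\epsilon\bigr)=o(\delta\sqrt K).
\]
This proves \eqref{eq:goal}.
\qed

\end{document}
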